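# ProxyReg: Replacing Hidden Regulators by a Parsimonious Set of Observed Genes

Claude

*Autonomous unpublished manuscript*

## Abstract

Regulatory networks are learned from gene expression, although regulation is carried out by proteins whose activities are not measured. We determine the cost of ignoring these hidden variables. Suppose that each gene is explained by $d\ge2$ out of $k$ hidden activities. We prove that a fully observed network, with constant indegree and $O(k^{d/2+\eta})$ regulators, predicts every other gene as well as its hidden parents do, up to $\varepsilon$ nats. Here $\eta,\varepsilon>0$ are arbitrary, and nothing is assumed about the wiring, the regulation functions or the distribution of the activities. For indegree $k^\theta$, we show that the optimal exponent of the number of regulators is exactly $\min\{d/2,\,1+(d-2)(1-\theta)\}$. The proof yields a polynomial time algorithm that uses $O(\log n)$ samples of $n\ge k^{d/2+\eta}$ genes and competes in likelihood with every such hidden variable model. Under the sparse noisy parity assumption, this is impossible below the exponent $d/2$.

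**Keywords:** Bayesian networks, hidden variables, gene networks, agnostic learning, hypergraph Moore bound

## 1. Introduction

A few dozen regulators can account for much of the variation in thousands of genes. Pe'er et al. (2006) turned this observation into a model, the *regulation graph*: a Bayesian network of small indegree in which all parents come from one small set. Their algorithm, MinReg, searches for this set, and has a guarantee when synergy between regulators is bounded.

Their study leaves a puzzle. Targets respond to the activity of a regulator, which is hidden, yet a network over expression levels alone predicts well. Moreover, when the list of candidate regulators was withheld, MinReg chose mostly genes outside that list (their Section 4.2.3). Ordinary genes apparently served as *proxies* for the regulators. The authors speculated that combinatorial regulation would make this substitution harder. Can a few observed genes always replace the hidden regulators, and how many are needed?

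Two answers follow from known tools. The pinning argument (Montanari, 2008; Raghavendra and Tan, 2012) replaces $k$ hidden variables by $O(k)$ observed ones. However, every gene then needs all of them as parents, so its table is exponential in $k$. Alternatively, pinning each hidden parent set separately gives constant indegree with $O(k^d)$ proxies. This says nothing when different genes have different parent sets.

Sharper answers are known when the genes are noiseless parities of independent bits. The question then concerns short linear dependencies, and is governed by the hypergraph Moore bound (Naor and Verstraëte, 2008; Feige, 2008; Guruswami et al., 2022; Hsieh et al., 2023; Bandeira et al., 2026; Schmidhuber and Hastings, 2026). For general local functions, related methods show that *some* dependence appears once there are about $k^{d/2}$ outputs (Mossel et al., 2006; Korten et al., 2025; Guruswami et al., 2025). We need much more: almost all of the predictive information must be recovered, for every gene. Algorithms that learn hidden layers directly use restrictions such as noisy-OR tables (Kearns and Mansour, 1998) or few hidden variables per neighborhood (Bresler and Buhai, 2020).

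In this paper we determine the whole trade-off between indegree and the number of proxies, for arbitrary regulation functions and arbitrary noise. Constant indegree already attains the exponent $d/2$. In the worst case, raising the indegree to $\sqrt k$ does not improve it.

We also show that, for the average gene, the proxies can be chosen at random. This gives a learning algorithm with a guarantee on every distribution and no condition on synergy. To our knowledge, it is the first efficient algorithm that competes with all two-layer hidden variable models of bounded indegree down to $k^{d/2+\eta}$ observed variables.

## 2. Regulation Model

The genes $X_1,\dots,X_n$ take values in $[q]$, and logarithms are natural. The parents of gene $i$ in an observed network are denoted by $\mathbf{Pa}_i$. With optimal parameters, the log-loss of this gene is $H(X_i\mid X_{\mathbf{Pa}_i})$. Constants never depend on $n$, $k$ or the distribution.

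**Definition 1** *A* hidden regulation graph *of indegree $d$ consists of a joint distribution of the genes and of activities $Z\in[q]^k$, together with sets $S_i\subseteq[k]$ of size at most $d$. It is* generative *if the genes are independent given $Z$, and $X_i$ depends on $Z$ only through $Z_{S_i}$.*

The activities may have any joint distribution, so hierarchy and feedback among them are allowed. Our upper bounds do not require the graph to be generative. A regulation graph with $k$ observed regulators is the special case in which $Z$ is a copy of those regulators.

We also treat continuous activities, with no bound on the number of hidden parents.

**Definition 2** *A* regulation program *of order $s$ and weight $B$ is a conditional distribution $Q(x\mid z)\propto e^{f_x(z)}$, where $z\in[-1,1]^k$, the $f_x$ are polynomials of degree at most $s$, and the absolute values of all their coefficients sum to at most $B$. Given a finite* side variable $Y$, *the coefficients may be functions of $Y$, and we sum their supremum norms.*

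The order measures synergy: a logistic unit has order one, however many inputs it has. Tables are included up to a small loss. Given a table $Q(x\mid y,z_S)$ with $z\in[q]^k$ and $|S|\le s$, define its *smoothing*
$$Q'=e^{-\varepsilon}Q+(1-e^{-\varepsilon})/q. \tag{1}$$
Then $-\log Q'\le-\log Q+\varepsilon$, and $0\le-\log Q'\le\Lambda$ where $\Lambda=\log\big(q/(1-e^{-\varepsilon})\big)$. Expanding $\log Q'$ in the $kq$ indicators $\mathbf 1\{z_j=a\}$ shows that $Q'$ is a program of order $s$ and weight $q^{s+1}\Lambda$.

### 2.1 Optimization Problem

**Definition 3** *An $\varepsilon$-proxy graph is an acyclic graph on the genes, with all parents in a set $\mathcal R$ of* proxies, *such that*
$$H(X_i\mid X_{\mathbf{Pa}_i})\le H(X_i\mid Z_{S_i})+\varepsilon\qquad\text{for every } i\notin\mathcal R .$$
*Let $\mathrm{Prox}(k,D,\varepsilon)$ be the least number of proxies that suffices, with indegree at most $D$, for every hidden regulation graph with $k$ activities, indegree $d$ and any number of genes.*

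**Theorem 2.1** Fix $d,q\ge2$, $\theta\in[0,1]$ and $\eta\in(0,1)$, and let
$$\beta(\theta)=\min\{d/2,\;1+(d-2)(1-\theta)\}.$$

(a) For every $\varepsilon>0$ there is a $C$ such that $\mathrm{Prox}(k,Ck^\theta,\varepsilon)\le Ck^{\beta(\theta)+\eta}$ for all $k$.

(b) There is an $\varepsilon>0$ such that, for every $C$ and all large $k$, $\mathrm{Prox}(k,Ck^\theta,\varepsilon)\ge k^{\beta(\theta)-\eta}$. This holds even for binary generative graphs.

We prove part (a) in Section 3 and part (b) in Section 4.

## 3. ProxyReg Learning Algorithm

The algorithm, shown in Figure 1, never estimates an activity. It relies on the following principle. If many genes have prediction errors that correlate with the hidden activities, then a few of these errors correlate with one another. One gene can then improve its prediction by adopting the others, together with their parents.

```
ProxyReg Algorithm (parameters m, L, T, ε)
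Start with no proxies and with empty parent sets
Repeat T times:
    Draw a uniform batch of m non-proxy genes and make them proxies
    For each remaining non-proxy gene i:
        For each subset J of the batch with |J| < L, form the set
            Pa_i ∪ J ∪ (all parents of members of J)
        Replace Pa_i by the set that minimizes the empirical
        conditional entropy of X_i
Return the graph with its empirical tables, smoothed as in (1)
```

Figure 1: The ProxyReg algorithm. A proxy has parents only in earlier batches, so the graph is acyclic. Unseen parent configurations receive uniform tables.

Each round multiplies $1+\max_i|\mathbf{Pa}_i|$ by at most $L$. The final indegree is therefore less than $L^T$.

### 3.1 Correlated Sets

We first prove the principle for graphs. Our treatment of degenerate walks follows the strategy of Janzer (2023), using the standard trace inequality behind the matrix Khintchine inequality (see Tropp, 2016).

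**Lemma 4** *Let $\ell\ge2$ and $\delta\in(0,1]$, and let $(V,E)$ be a nonempty loopless multigraph with $|V|\le N$. Let the vertices and edges carry random variables $u_a,w_e\in[-1,1]$ such that $\mathbb E[w_eu_au_b]\ge\delta$ for each edge $e=ab$. Give every edge one or two labels, so that at each vertex each label occurs on at most $\kappa$ edges. Suppose that*
$$|E|\ge\Delta|V|,\qquad \Delta=8\ell^2\kappa N^{1/\ell}\delta^{-2\ell}.$$
*Then there are edges $e_1,\dots,e_{2\ell}$ with pairwise disjoint label sets and $\mathbb E\prod_j w_{e_j}\ge\delta^{2\ell}/2$.*

**Proof:** Repeatedly delete vertices of degree less than $\Delta$. A nonempty graph remains, with degrees $d_a\ge\Delta$. For $e=ab$, let $A_e$ be the matrix with entries $(d_ad_b)^{-1/2}$ at $(a,b)$ and $(b,a)$, and zeros elsewhere. Set
$$A=\sum_eA_e,\qquad W=\sum_ew_eA_e,\qquad U=\operatorname{diag}(u_a),\qquad\tau=\operatorname{tr}A^{2\ell}.$$
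The vector $v=(\sqrt{d_a})_a$ satisfies $Av=v$, so $\tau\ge1$.

The numbers $\operatorname{tr}(A_eA^{2\ell-1})$ are nonnegative and sum to $\tau$. Since $UA_eU=u_au_bA_e$, Hölder's inequality for Schatten norms gives
$$\delta\tau\le\mathbb E\operatorname{tr}(UWUA^{2\ell-1})\le\mathbb E\big[(\operatorname{tr}W^{2\ell})^{1/2\ell}\big]\,\tau^{1-1/2\ell}.$$
By Jensen's inequality,
$$\delta^{2\ell}\tau\le\mathbb E\operatorname{tr}W^{2\ell}=\sum_{e_1,\dots,e_{2\ell}}\operatorname{tr}(A_{e_1}\cdots A_{e_{2\ell}})\;\mathbb E\prod_jw_{e_j}. \tag{2}$$
The traces in this sum are nonnegative weights of total $\tau$. It remains to bound the weight of sequences that repeat a label.

Let $F_\lambda$ be the sum of $A_e$ over the edges with label $\lambda$. The sequences with this label at two given positions have weight $\operatorname{tr}(F_\lambda A^tF_\lambda A^{t'})$, where $t+t'=2\ell-2$. In an orthonormal eigenbasis of $A$, with eigenvalues $\mu_x$, this weight equals
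$$\sum_{x,y}(F_\lambda)_{xy}^2\,\mu_y^t\mu_x^{t'}\le\operatorname{tr}(F_\lambda^2A^{2\ell-2}).$$
The inequality follows from the weighted arithmetic–geometric mean inequality and the symmetry of $F_\lambda$.

In the original basis we have, entrywise, $F_\lambda v\le(\kappa/\Delta)v$ and $\sum_\lambda F_\lambda v\le2v$. Thus $\sum_\lambda F_\lambda^2v\le(2\kappa/\Delta)v$. As $v$ is positive, the nonnegative symmetric matrix $\sum_\lambda F_\lambda^2$ has norm at most $2\kappa/\Delta$. Also,
$$\operatorname{tr}A^{2\ell-2}\le N^{1/\ell}\tau^{1-1/\ell}\le N^{1/\ell}\tau .$$
There are at most $2\ell^2$ pairs of positions. The sequences that repeat a label therefore have weight at most $4\ell^2\kappa N^{1/\ell}\tau/\Delta=\delta^{2\ell}\tau/2$. The other sequences contribute at least $\delta^{2\ell}\tau/2$ to (2), so one of them is as required. ∎

The lemma needs no expansion, and the correlation it provides does not decay with the size of the graph. We now pass to monomials of any degree. For odd degree we use the Cauchy–Schwarz pairing and the separation of large codegrees, as in Guruswami et al. (2022) and Hsieh et al. (2023).

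Given $s\ge1$ and $\delta,\eta\in(0,1]$, set
$$\ell=\lceil2s/\eta\rceil,\qquad L=4\ell,\qquad\sigma=\tfrac12(\delta^2/2)^{2\ell}.$$
Write $k_*=k^{s/2+\eta}$ if $s\ge2$, and $k_*=k$ if $s=1$.

**Definition 5** *Given random variables $r_i$, a set $J$ of indices is* correlated *if $1\le|J|\le L$ and $|\mathbb E\prod_{i\in J}r_i|\ge\sigma$.*

**Lemma 6** *There is an integer $K=O(k_*)$ with the following property. Let $Z_1,\dots,Z_k$ and $r_1,\dots,r_K$ be random variables in $[-1,1]$. Suppose that each $r_i$ satisfies $|\mathbb E[r_i\chi_i(Z)]|\ge\delta$ for some monomial $\chi_i$ of degree at most $s$. Then there is a correlated set.*

**Proof:** Take $K=\lceil Ck_*\rceil$ with $C$ large. After adding a constant activity, we may assume that all monomials have degree exactly $s$. After changing signs, we may assume that all the correlations are positive. For a tuple $a$, write $Z^a$ for the product of the activities it lists. Let $N=2k^s$, so that $N^{1/\ell}=O(k^{\eta/2})$.

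*Even degree, $s=2t$.* Write $\chi_i=Z^{a_i}Z^{c_i}$ with $a_i,c_i\in[k]^t$. On two copies of $[k]^t$, join $a_i$ to $c_i$ by an edge with variable $r_i$ and label $i$. Vertex $a$ carries $Z^a$. There are $K$ edges and $2k^{s/2}$ vertices, so Lemma 4 applies with $\kappa=1$.

*Odd degree, $s=2t+1\ge3$.* Write $\chi_i=Z^{a_i}Z_{b_i}Z^{c_i}$ with $b_i\in[k]$, and let $h=16\ell^2N^{1/\ell}\delta^{-2\ell}$. Call $i$ *left-heavy* if at least $h$ indices share the pair $(a_i,b_i)$. Define *right-heavy* in the same way, using $(b_i,c_i)$.

Suppose that $m\ge K/4$ indices are left-heavy. Join $(a_i,b_i)$ to $c_i$ for each of them, with variables and labels as before. This bipartite graph has at most $m/h+k^t\le2m/h$ vertices, so Lemma 4 applies with $\kappa=1$. The right-heavy case is symmetric.

Otherwise, keep the $m\ge K/2$ indices that are heavy on neither side. Let $I_b$ consist of those with $b_i=b$, and put $y_i=r_iZ^{a_i}Z^{c_i}$. Then
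$$\sum_{i,j\in I_b}\mathbb E[y_iy_j]=\mathbb E\Big(\sum_{i\in I_b}y_i\Big)^2\ge\Big(\mathbb E\,Z_b\sum_{i\in I_b}y_i\Big)^2\ge\delta^2|I_b|^2.$$
So at least $\delta^2|I_b|^2/2$ ordered pairs in $I_b$ have $\mathbb E[y_iy_j]\ge\delta^2/2$. Summing over $b$, the number of such pairs with $i\ne j$ is at least
$$\frac{\delta^2m^2}{2k}-m\ge\frac{\delta^2m^2}{4k}. \tag{3}$$
On two copies of $[k]^{2t}$, represent each such pair by an edge from $(a_i,a_j)$ to $(c_i,c_j)$, with variable $r_ir_j$ and labels $i,j$.

A left vertex, a label $i$ and its position in the pair determine $(a_j,b_j)$. This leaves fewer than $h$ choices of $j$. The same holds on the right, so we may take $\kappa=2h$. With $\delta^2/2$ in place of $\delta$, Lemma 4 asks for $O(k^{s-1+\eta})$ edges, and (3) supplies them. The $4\ell$ resulting labels form a correlated set.

*Degree one.* Apply the computation leading to (3) to all $K$ indices, with $y_i=r_i$. It gives a correlated pair. ∎

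### 3.2 Performance Guarantees

Fix $B$ and $\varepsilon$, and let $\delta=\min\{1,\varepsilon/B\}$ and $T=\lfloor\sigma^{-2}\log q\rfloor+1$. Consider any joint distribution of the genes, activities $Z\in[-1,1]^k$ and a side variable $Y$. Given the current parent sets, define the residuals
$$r_{i,x}=\mathbf 1\{X_i=x\}-\Pr(X_i=x\mid Y,X_{\mathbf{Pa}_i}).$$

**Definition 7** *Gene $i$ is* settled *if $|\mathbb E[r_{i,x}\,\varphi(Y)\chi(Z)]|\le\delta$ for all values $x$, all functions $|\varphi|\le1$ and all monomials $\chi$ of degree at most $s$. For an unsettled gene, fix a violating choice and put $r_i=r_{i,x}\varphi(Y)$.*

By Lemma 6, any $K$ unsettled genes contain a correlated set. The next lemma is a form of the progress argument used in regularity lemmas and loss minimization (Trevisan et al., 2009; Gopalan et al., 2023).

**Lemma 8**

*(i) If $i$ is settled, then every program $Q$ of order $s$ and weight $B$ satisfies*
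$$H(X_i\mid Y,X_{\mathbf{Pa}_i})\le\mathbb E[-\log Q(X_i\mid Y,Z)]+\varepsilon. \tag{4}$$

*(ii) Let $J$ be a correlated set of unsettled genes, and let $i\in J$. Adding the other members of $J$ and their parents to $\mathbf{Pa}_i$ lowers $H(X_i\mid Y,X_{\mathbf{Pa}_i})$ by at least $2\sigma^2$.*

**Proof:** Let $p_x=\Pr(X_i=x\mid Y,X_{\mathbf{Pa}_i})$. Since $\sum_xr_{i,x}=0$, the normalizing constant of $Q$ cancels, and
$$\mathbb E[-\log Q(X_i\mid Y,Z)]=\mathbb E\Big[-\sum_xp_x\log Q(x\mid Y,Z)\Big]-\sum_x\mathbb E[r_{i,x}f_x].$$
The first term is at least $H(X_i\mid Y,X_{\mathbf{Pa}_i})$ by Gibbs' inequality. For a settled gene, the second has absolute value at most $B\delta\le\varepsilon$. This proves (i).

For (ii), let $p'$ be the conditional distribution of $X_i$ given $Y$ and the enlarged parent set. Write $r_i=r_{i,x}\varphi(Y)$. The variable $G=\varphi(Y)\prod_{j\in J\setminus\{i\}}r_j$ is a function of $Y$ and the new parents, and $|G|\le1$. Hence
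$$\sigma\le|\mathbb E[r_{i,x}G]|=|\mathbb E[(p'_x-p_x)G]|\le\big(\mathbb E(p'_x-p_x)^2\big)^{1/2}.$$
The entropy falls by $\mathbb E\,\mathrm{KL}(p'\|p)$, which is at least $2\sigma^2$ by Pinsker's inequality. ∎

**Theorem 3.1** For every joint distribution of $(X,Y,Z)$ there is an acyclic graph on the genes, of indegree less than $L^T$, whose parents lie in a set $\mathcal R$ of size $O(k_*)$, such that (4) holds for every $i\notin\mathcal R$ and every program $Q$ of order $s$ and weight $B$.

Thus the number of proxies is governed by the order of synergy. For logistic regulation of bounded weight, $O(k)$ proxies suffice, regardless of the number of hidden parents.

**Proof:** We run $T$ rounds as in Figure 1, but choose each batch as in the greedy construction of a spanner (Althöfer et al., 1993). Among the unsettled non-proxy genes, take a maximal subset that contains no correlated set. It has fewer than $K$ members, and we make them proxies.

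By maximality, each other unsettled non-proxy gene forms a correlated set with some members of this batch. Enlarge its parent set as in Lemma 8(ii). Settled genes are left unchanged, so they stay settled.

A non-proxy gene that is still unsettled after $T$ rounds has lost entropy at least $2\sigma^2T>\log q$, which is impossible. Hence all non-proxy genes are settled, and Lemma 8(i) applies. There are at most $TK$ proxies. ∎

### 3.3 Trading Indegree for Proxies

**Proof of Theorem 2.1(a):** Apply Theorem 3.1 to the $kq$ indicators of the activities, with $s=d$ and constant $Y$. Take $Q$ to be the smoothing of $\Pr(X_i\mid Z_{S_i})$. This gives a $2\varepsilon$-proxy graph with constant indegree and $O(k^{d/2+\eta})$ proxies.

It remains to attain the exponent $1+(d-2)(1-\theta)$ when $d\ge3$. Split the activities into $O(k^{1-\theta})$ groups of size at most $\lceil k^\theta\rceil$. For each gene, choose $d-2$ groups, with repetition allowed, that cover all but at most two members of $S_i$. These choices divide the genes into $O(k^{(d-2)(1-\theta)})$ classes. We treat each class separately.

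Within a class, let $Y$ consist of the activities in the chosen groups, so that $H(Y)=O(k^\theta)$. Given $Y$, each gene has at most two further hidden parents. Theorem 3.1 with $s=2$ provides a set $\mathcal R_0$ of $O(k^{1+\eta})$ genes, and parent sets of constant size, such that
$$H(X_i\mid Y,X_{\mathbf{Pa}_i})\le H(X_i\mid Z_{S_i})+2\varepsilon\qquad(i\notin\mathcal R_0).$$

We remove $Y$ by pinning. Start with $\mathcal W=\emptyset$. While some gene $i\notin\mathcal R_0\cup\mathcal W$ of the class has $I(X_i;Y\mid X_{\mathcal W},X_{\mathbf{Pa}_i})>\varepsilon$, add $\{i\}\cup\mathbf{Pa}_i$ to $\mathcal W$. Each step lowers $H(Y\mid X_{\mathcal W})$ by more than $\varepsilon$, so the process stops with $|\mathcal W|=O(k^\theta)$. Every remaining gene satisfies
$$H(X_i\mid X_{\mathcal W},X_{\mathbf{Pa}_i})\le H(X_i\mid Y,X_{\mathbf{Pa}_i})+\varepsilon.$$
Take $\mathcal R_0\cup\mathcal W$ as proxies, with no parents, and give every other gene the parents $\mathbf{Pa}_i\cup\mathcal W$. Summing over the classes and rescaling $\varepsilon$ completes the proof. ∎

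### 3.4 Learning from Samples

The greedy batches above depend on the hidden activities. We now show that random batches suffice on average.

Let $\mathcal Q$ be the class of distributions $Q(x)=\int\prod_iQ_i(x_i\mid z)\,d\pi(z)$, where $\pi$ is any distribution on $[-1,1]^k$ and the $Q_i$ are programs of order $s$ and weight $B$.

**Theorem 3.2** Given $O(\log n)$ samples from an arbitrary distribution $P$ on $[q]^n$, ProxyReg runs in time $O(n\log n)\cdot k^{O(s^2/\eta)}$. It returns a Bayesian network $\hat Q$ with constant indegree and $O(k_*)$ regulators such that
$$\mathbb E\,\mathrm{KL}(P\|\hat Q)\le\inf_{Q\in\mathcal Q}\mathrm{KL}(P\|Q)+\varepsilon n+O(k_*).$$
The same holds when $\mathcal Q$ consists of the gene distributions of all generative hidden regulation graphs with $k$ activities and indegree $s$.

In particular, once $n\gg k_*$, the algorithm comes within about $\varepsilon$ per gene of the best regulation graph with $k$ regulators, whether these are hidden or observed.

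**Proof:** The last assertion follows from the first by smoothing, which lowers each $Q(x)$ by a factor of at most $e^{\varepsilon n}$.

Take $m=\lceil TK\varepsilon^{-1}\log q\rceil$. If $n\le Tm$, returning the uniform distribution meets the bound, so assume $n>Tm$. Each round examines at most $n(m+1)^L$ parent sets of constant size, which gives the running time.

Fix $Q\in\mathcal Q$. Let $z(x)$ maximize $\prod_iQ_i(x_i\mid z)$, and define $Z=z(X)$ for $X\sim P$. Let $Y$ be constant. The losses $\mathcal L_i=\mathbb E[-\log Q_i(X_i\mid Z)]$ are nonnegative and satisfy
$$\sum_i\mathcal L_i\le\mathbb E[-\log Q(X)]. \tag{5}$$

By Hoeffding's inequality, $O(\log n)$ samples ensure the following event with probability at least $1-\varepsilon/\Lambda$: every marginal on at most $L^T$ genes is estimated to within $\xi$ in total variation. We choose the constant $\xi\le\varepsilon/\Lambda$ so that the corresponding conditional entropies are accurate to within $\min\{\sigma^2/2,\varepsilon\}$. Failure of this event contributes at most $\varepsilon n$ to the expected log-loss.

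Now fix data for which the event holds. The smoothed table of gene $i$ has true log-loss at most $H(X_i\mid X_{\mathbf{Pa}_i})+3\varepsilon$. The three errors come from passing to the empirical distribution, smoothing, and passing back.

Consider one round, and condition on the earlier ones. Call a non-proxy gene outside the batch *stuck* if it is unsettled and forms no correlated set with unsettled members of the batch. In any set of $m+1$ genes, those that would be stuck against the other $m$ contain no correlated set. There are therefore fewer than $K$ of them. By symmetry, as in Clarkson (1995), a random gene outside a random batch is stuck with probability at most $K/(m+1)$. So the expected number of genes that are ever stuck is at most $TKn/m\le\varepsilon n/\log q$.

An unsettled gene outside the batch that is not stuck loses true entropy at least $\sigma^2$, by Lemma 8(ii) and the accuracy of the scores. This cannot happen in all $T$ rounds. Hence a gene that is never drawn and never stuck is settled at some point. Its parent set only grows afterwards, so it ends with $H(X_i\mid X_{\mathbf{Pa}_i})\le\mathcal L_i+\varepsilon$.

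All other genes have conditional entropy at most $\log q$. Altogether,
$$\mathbb E[-\log\hat Q(X)]\le\sum_i\mathcal L_i+6\varepsilon n+Tm\log q .$$
Apply (5), subtract the entropy of $P$, and rescale $\varepsilon$. ∎

## 4. Optimality Results

### 4.1 The Number of Proxies

We now prove Theorem 2.1(b). If $d=2$ or $\theta=1$, then $\beta(\theta)=1$, and $k$ independent uniform bits $X_i=Z_i$ give the bound. So assume that $d\ge3$ and $\theta<1$. Fix $C$, and set
$$n=\lceil k^{\beta(\theta)-\eta}\rceil,\qquad N_0=Ck^\theta+1,\qquad g=\lceil\log^2k\rceil,\qquad\mu=\eta/2 .$$
Give each gene an independent uniform tuple in $[k]^d$. We call the positions of a tuple *slots* and its entries *vertices*. A set of genes is *even* if every vertex fills an even number of its slots.

Each gene will be a noisy parity of its tuple. For large $\theta$, even sets of size less than $N_0$ cannot be avoided, so we must show that noise destroys them.

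**Lemma 9** *With probability $1-o(1)$, the following holds for every set of $N$ genes with $1\le N\le N_0$, and every partition of it into parts of size at most $g$. More than $\mu N$ of the vertices that occur in the set occur at most once in each part.*

**Proof:** Consider a violation. We may split the parts into their connected components, where two genes are adjacent if they share a vertex. Let $t$ be the number of parts.

List the parts in some order, with the genes of each part in increasing order. Call a slot *local* if its vertex appeared earlier in the same part, and *global* if it appeared earlier but only in other parts. Let $\lambda$ and $\gamma$ count the local and global slots. These counts do not depend on the order of the parts.

Connectivity gives $t\ge N-\lambda$. The violation implies that there are at most $\lambda+\mu N$ distinct vertices, so $\gamma\ge dN-2\lambda-\mu N$.

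To count listings with parameters $(N,t,\lambda,\gamma)$, choose the genes, the boundaries between parts and the types of the slots, and then expose the slots in order. The expected number is at most
$$(2\cdot3^dn)^N\,(dg/k)^\lambda\,(dN/k)^\gamma .$$
Each violation has $t!\ge N^te^{-N}$ listings. Write $N=k^\vartheta$ and $x=\lambda/N$, where $\vartheta\le\theta+o(1)<1$. The probability of a violation with these parameters is then at most
$$k^{N(\beta(\theta)-\eta+\mu-\psi(x)+o(1))},\qquad\psi(x)=\vartheta(1-x)_++x+(1-\vartheta)(d-2x)_+,$$
where the $o(1)$ term is uniform in the parameters.

The function $\psi$ is nonincreasing on $[0,1]$, linear on $[1,d/2]$ and increasing afterwards. Therefore
$$\psi(x)\ge\min\{\psi(1),\psi(d/2)\}=\beta(\vartheta)\ge\beta(\theta)-o(1).$$
For large $k$, the probability is thus at most $k^{-\eta N/3}$. Summing over $N\ge1$, and over at most $(dN+1)^3$ values of $(t,\lambda,\gamma)$, gives $o(1)$. ∎

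Fix tuples with this property. Let $\Delta=\lceil2d/\mu\rceil$ and $\rho=e^{-1}(d\Delta)^{-2}$. Note that $\rho$ depends only on $d$ and $\eta$.

**Lemma 10** *Declare each gene* live *independently with probability $\rho$. For every set $\mathcal A$ of at most $N_0$ genes, the probability that its live genes contain a nonempty even set is at most $2N_0e^{-g}=o(1)$.*

**Proof:** We define sets $\mathcal A=\mathcal A_0\supseteq\mathcal A_1\supseteq\cdots$ without reference to which genes are live. Let $V_j$ be the set of vertices that fill more than $\Delta$ slots of $\mathcal A_j$. Then
$$|V_j|\le d|\mathcal A_j|/\Delta\le\mu|\mathcal A_j|/2 .$$
A *cluster* is a subset of $\mathcal A_j$, of size at most $g$, in which no vertex outside $V_j$ occurs exactly once. Let $\mathcal A_{j+1}$ be the union of all clusters.

Order the clusters, and assign each gene of $\mathcal A_{j+1}$ to the first cluster that contains it. This partitions $\mathcal A_{j+1}$ into parts of size at most $g$. A vertex outside $V_j$ occurs at least twice in the first cluster in which it occurs. The genes containing these occurrences belong to no earlier cluster, so they lie in one part. If $\mathcal A_{j+1}$ is nonempty, Lemma 9 therefore gives $|V_j|>\mu|\mathcal A_{j+1}|$. Hence $|\mathcal A_{j+1}|\le|\mathcal A_j|/2$.

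Join two genes of $\mathcal A_j$ if they share a vertex outside $V_j$. This graph has degree at most $d\Delta$. By traversing spanning trees, we see that it has at most $|\mathcal A_j|(d\Delta)^{2g}$ connected sets of size $g+1$. The probability that such a set is entirely live, for some $j$, is at most $\sum_j|\mathcal A_j|e^{-g}\le2N_0e^{-g}$.

Suppose that this does not happen, and let $J\subseteq\mathcal A_j$ be even and live. Its components have size at most $g$. All occurrences in $J$ of a vertex outside $V_j$ lie in one component, so every component is a cluster. Thus $J\subseteq\mathcal A_{j+1}$. By induction, a live even subset of $\mathcal A$ lies in every $\mathcal A_j$, and is therefore empty. ∎

**Proof of Theorem 2.1(b):** Let $Z$ be uniform on $\{\pm1\}^k$. If gene $i$ is live, let $X_i$ be the product of the activities in its tuple. Otherwise, let it be an independent uniform sign. This is a generative hidden regulation graph, and
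$$H(X_i\mid Z_{S_i})\le\log2-\rho^2/2 .$$

Take any set $\mathbf{Pa}_i$ of at most $Ck^\theta$ other genes, and let $\mathcal A=\mathbf{Pa}_i\cup\{i\}$. As in information percolation (Abbe and Boix-Adserà, 2020), we condition on which genes are live. If the live genes of $\mathcal A$ contain no nonempty even set, then every nonempty product of genes in $\mathcal A$ has conditional mean zero. In that case $X_{\mathcal A}$ is conditionally uniform. Conditioning does not increase entropy, so Lemma 10 gives
$$H(X_i\mid X_{\mathbf{Pa}_i})\ge(1-o(1))\log2,$$
uniformly in $i$ and $\mathbf{Pa}_i$. For $\varepsilon=\rho^2/4$ and large $k$, all $n$ genes must therefore be proxies. ∎

### 4.2 The Number of Genes

Theorem 3.2 is informative when $n\gg k^{d/2+\eta}$. We show that a different algorithm is unlikely to lower this exponent. Unlike our other results, this one is conditional.

Fix $d\ge3$, $1<\zeta<d/2$ and $\nu\in(0,1/2)$, and let $n=\lfloor k^\zeta\rfloor$. We use the *sparse noisy parity assumption* (see Alekhnovich, 2003; Applebaum et al., 2010) in the following form. There are $n\times k$ matrices $A_k$ over $\mathbb F_2$, with at most $d$ ones per row, such that polynomial size circuits have negligible advantage in distinguishing $A_kz+e$ from a uniform vector. Here $z$ is uniform, and the entries of $e$ are independent Bernoulli($\nu$) variables.

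**Theorem 4.1** Under this assumption there is an $\varepsilon>0$ for which no polynomial time learner returns a Bayesian network $\hat Q$ on the genes with $\mathbb E\,\mathrm{KL}(P\|\hat Q)\le\varepsilon n$ for all generative hidden regulation graphs with these parameters.

**Proof:** Let $P$ be the law of $A_kz+e$, let $a=\log2-H(e_1)>0$, and take $\varepsilon=a/4$. The entropy of $P$ is at most $k\log2+n(\log2-a)$. For large $k$, such a learner would have expected log-loss at most $n(\log2-a/2)$ on a fresh sample. By Markov's inequality, the loss would be below $n(\log2-a/4)$ with probability bounded away from zero.

On uniform data this happens with probability at most $e^{-an/4}$, since $\hat Q$ sums to one. We can thus distinguish polynomially many samples of $P$ from uniform ones. A hybrid argument, with $A_k$ built into the circuit, contradicts the assumption. ∎

## 5. Discussion and Conclusions

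We have shown that regulation graphs are universal approximators, in log-loss per gene, for models with few hidden regulators and many targets. This offers an explanation for the predictive success of networks that ignore protein activity. It also limits what that success proves. When targets are plentiful, a large enough random set of genes predicts nearly as well as the true regulators, so predictive accuracy alone does not establish a regulatory role.

The results also give a worst-case form to the speculation of Pe'er et al. (2006). Without synergy, $O(k)$ ordinary genes can imitate $k$ regulators. With pairwise synergy, $O(k^{1+\eta})$ genes suffice. From order three onward, imitation at constant indegree can require polynomially more genes than there are regulators.

For noiseless parities, the hypergraph Moore bound gives the exponent $1+(d/2-1)(1-\theta)$, a straight line between the two endpoints of $\beta$. Theorem 2.1 shows that noise and nonlinearity leave both endpoints unchanged. For $d\ge3$ they raise every point in between, and produce a corner at indegree $\sqrt k$. The endpoint $\theta=0$ has a counterpart in the constant-level Sherali–Adams refutations of O'Donnell and Schramm (2019), which apply to random instances with $k^{\lceil d/2\rceil+\eta}$ constraints.

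Our guarantees are asymptotic. The error is additive, and every gene must be eligible as a proxy. The indegree $L^T$ is independent of $n$ and $k$, but it is exponential in $(2/\delta)^{O(s/\eta)}$, far beyond the three to five parents used in practice. Determining its true dependence on $\varepsilon$ and $\eta$ remains open.
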